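# The Projection Set Decides the Sample Complexity of Neural Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Wen and Zhang (2024) lowered the sample complexity of projected neural temporal difference (TD) learning from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$, assuming that the nonzero eigenvalues of the tangent feature covariance are bounded below. Their algorithm projects all weights onto one ball. We show that the fast rate extends to neither of the other two standard projections. With one ball per layer, the worst-case complexity for the time-averaged error is exactly $\Theta(\epsilon^{-3/2})$ at every depth $L\ge2$, and the step sizes of Ke et al. need $\exp(\Omega(\epsilon^{-1/2}))$ samples. With one ball per neuron, the complexity can be $\tilde\Theta(\epsilon^{-2})$, so the eigenvalue assumption gives no polynomial gain. The lower bounds hold for all sufficiently wide networks, on fixed MDPs with at most three states.

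## 1. Introduction

TD learning (Sutton, 1988) estimates a value function by moving each prediction towards a bootstrapped target. With linear features and a positive definite feature covariance, it reaches squared error $\epsilon$ after $\tilde O(\epsilon^{-1})$ Markovian samples (Bhandari et al., 2018). Recent work refines this rate for unconstrained linear TD (Kobeissi & Berthier, 2026; Lee & Orabona, 2026), and for projected linear TD with a positive definite covariance (Singh et al., 2026).

For wide neural networks the covariance of the tangent features is singular, and the weights are usually projected onto a neighborhood of their initialization. Three neighborhoods are common:

- Cai et al. (2019) use one ball for all weights.
- Xu & Gu (2020), who treat deep networks, use one ball per layer.
- Cayci et al. (2023) use one ball per neuron, which is max-norm regularization.

All three obtain $\tilde O(\epsilon^{-2})$, and the shape of the set plays no role in that exponent.

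Ke et al. (2024) obtain $\tilde O(\epsilon^{-1})$ for deep networks. They split the parameter into its components in the range and in the kernel of the covariance, and use only the smallest *nonzero* eigenvalue. They compare their rate with all three results above, but their projection is onto one ball. This leaves the following question.

> *Does a lower bound on the nonzero eigenvalues give $\tilde O(\epsilon^{-1})$ complexity under layerwise or neuronwise projection? If not, what is the right exponent?*

The first answer is no, and Table 1 gives the exponents.

| Projection | Network in our result | Previous bound | This paper |
|---|---|---|---|
| One ball | – | $\tilde O(\epsilon^{-1})$ (Ke et al.) | – |
| Per layer | $L\ge2$; ELU, GeLU, sigmoid, … | $\tilde O(\epsilon^{-2})$ (Xu & Gu; ReLU) | $\Theta(\epsilon^{-3/2})$ |
| Per layer, $\eta_t\propto1/t$ | same | – | $\exp(\Omega(\epsilon^{-1/2}))$ |
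| Per neuron | $L=1$; GeLU | $\tilde O(\epsilon^{-2})$ (Cayci et al.; ReLU) | $\Omega(\epsilon^{-7/4})$ |
| Per neuron | $L=1$; smoothed ReLU | same | $\tilde\Theta(\epsilon^{-2})$ |

*Table 1. Samples needed for time-averaged squared error $\epsilon$. Lower bounds range over the step sizes of Definition 2.2.*

Our contributions are as follows.

- For layerwise projection we construct two three-state MDPs with the same features and the same value function. Every admissible step-size schedule has average error $\Omega(T^{-2/3})$ on one of them, even if it is tuned to the horizon $T$.
- We prove a matching $O(T^{-2/3})$ upper bound for finite MDPs with non-parallel features, uniformly over bounded rewards.
- For neuronwise projection we prove lower bounds up to $\tilde\Omega(T^{-1/2})$ with a single state.

The lower bounds also cover neural Q-learning and minimax Q-learning.

Some ingredients have precedents in optimization. Polyhedral constraints preserve fast rates for rank-deficient problems (Luo & Tseng, 1992). Convex quadratic constraints give only Hölder error bounds (Wang & Pang, 1994), and alternating projections between tangent sets can converge sublinearly (Drusvyatskiy et al., 2017). The exponent $2/3$ is also the minimax rate for objectives with quartic growth (Ramdas & Singh, 2013; Juditsky & Nesterov, 2014).

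Our examples, in contrast, can be solved at rate $1/T$ by a tabular estimator, so the loss is caused by the algorithm. Moreover, the network dictates both the starting point and the shape of the constraints. The main work is to show that TD learning itself moves from the center of the balls into the slow region, whatever its admissible step sizes.

## 2. Preliminaries

Consider a finite MDP with discount $\gamma\in(0,1)$, rewards $|r(s,a)|\le R_{\max}$, a policy $\pi$, and unit feature vectors $\phi(s,a)$. Let $\mu$ be the stationary law, $\|\cdot\|_\mu$ the corresponding $L^2$ norm, and $\mathcal T^\pi$ the Bellman operator.

The network has $L$ hidden layers of width $m$:
$$x^{(0)}=x,\qquad x^{(l)}=m^{-1/2}\sigma(W_lx^{(l-1)}),\qquad f(x;\theta)=b^\top x^{(L)}.$$
The entries of $\theta^0=(W_1^0,\dots,W_L^0)$ are independent standard Gaussians, and $b$ is a fixed vector of independent random signs. This is the scaling with gradients of order one, as in the experiments of Ke et al.

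We center the output, $Q(x;\theta)=f(x;\theta)-f(x;\theta^0)$, following Chizat et al. (2019). Remark A.4 treats the uncentered network. Throughout, $Z\sim N(0,1)$.

**Assumption 2.1.** The functions $\sigma$ and $\sigma'$ are Lipschitz, $\sigma$ is not affine, and $\mathbb E\sigma'(Z)\ne0$.

ELU, GeLU and the sigmoid all qualify. Along one trajectory, with $\phi_t=\phi(s_t,a_t)$, neural TD learning computes
$$\delta_t=r(s_t,a_t)+\gamma Q(\phi_{t+1};\theta^t)-Q(\phi_t;\theta^t),\qquad \theta^{t+1}=\Pi_S\big(\theta^t+\eta_t\delta_t\nabla Q(\phi_t;\theta^t)\big).\tag{1}$$
For a radius $\omega>0$, the set $S$ is one of
$$S^{\rm ball}=\{\|\theta-\theta^0\|\le\omega\},\qquad S^{\rm layer}=\{\|W_l-W_l^0\|_F\le\omega\ \text{for all }l\},$$
$$S^{\rm neuron}=\{\text{every row of }W_1-W_1^0\text{ has norm at most }\omega/\sqrt m\}\quad(L=1).$$

Let $\mathcal F=\{\langle\nabla Q(\cdot;\theta^0),\theta-\theta^0\rangle:\theta\in S\}$ be the linearized class. Let $\widehat Q^*$ be the fixed point of the $\gamma$-contraction $\Pi_{\mathcal F}\mathcal T^\pi$. We measure
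$$\mathrm{err}_t=\mathbb E\big[\|Q(\cdot;\theta^t)-\widehat Q^*\|_\mu^2\mid\theta^0\big],\qquad \overline{\mathrm{err}}_T=\frac1T\sum_{t<T}\mathrm{err}_t .$$
The average is the criterion of Xu & Gu. Theorem 3.6 of Ke et al. gives $\mathrm{err}_T=\tilde O(1/T+m^{-1/2})$ for $S^{\rm ball}$. Their step sizes do not depend on $T$, so the same rate holds for the average.

**Definition 2.2.** A deterministic nonnegative schedule is $(N,\bar\eta)$-*admissible* if $\eta_t\le N$ for $t<N$ and $\eta_t\le\bar\eta$ for $t\ge N$. We write $H_t=\sum_{i<t}\eta_i$.

An admissible schedule may be non-monotone and may depend on $T$. For any $\bar\eta>0$, every fixed sequence tending to zero is admissible for some $N$.

Unless stated otherwise, constants $c,C>0$ may depend on $\sigma,L,\omega,\gamma,N$ and the MDP. They never depend on $m$, $t$, $T$, or the choice of admissible schedule.

## 3. Convergence under Layerwise Projection

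### 3.1 Setting and Assumptions

Our examples satisfy the following assumptions of Ke et al.

**Assumption 3.1.** There is $\lambda_0>0$ such that, with probability tending to one as $m\to\infty$, every nonzero eigenvalue of $\Sigma_\pi=\mathbb E_\mu[\nabla Q(\phi;\theta^0)\nabla Q(\phi;\theta^0)^\top]$ is at least $\lambda_0$.

**Assumption 3.2.** The chain starts in its stationary law. From any state, its law after $t$ steps is within $\kappa\rho^t$ of stationarity in total variation, where $\rho<1$.

In each example, $\mathrm{err}_t$ converges in probability as $m\to\infty$ to a number $\mathcal E_t$ (Lemma C.3). We bound $\mathcal E_t$ and its average $\overline{\mathcal E}_T$ from below. Half of each bound therefore holds with high probability at all sufficiently large widths.

We now describe the limit. The features will depend only on the state, $\phi(s,a)=x_s$. Call each separately projected group of weights a *block*. In the linearized network, the displacement of block $j$ is a combination of that block's gradients at the points $x_s$, with a coefficient vector $z_j$.

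Let $K_j$ be the limiting Gram matrix of these gradients, and put $\langle z,z'\rangle_j=z^\top K_jz'$. The limit of (1) is
$$z_j^0=0,\qquad (1+\ell_j^t)\,z_j^{t+1}=z_j^t+\eta_t\delta_te_{s_t},\qquad q^t=Jz^t:=\int K_jz_j^t\,d\nu(j).\tag{2}$$
Here $e_s$ is a coordinate vector and $q^t$ is the vector of predicted values. The number $\ell_j^t\ge0$ is the smallest one for which $\|z_j^{t+1}\|_j\le\omega$, so
$$\ell_j^t\le C\eta_t|\delta_t|.$$

For layers, $\nu$ is counting measure on $\{1,\dots,L\}$. Recursion (2) is a projected step for the norm $\|z\|^2=\int\|z_j\|_j^2\,d\nu$. The adjoint $J^*$ copies a vector into every block. We write $|\cdot|$ for the Euclidean norm.

Our targets lie on the boundary of the limiting class. For a vector $v\neq0$, set
$$z_j^*=\omega v/\|v\|_j,\qquad q^*=Jz^*,\qquad y^t=q^*-q^t.\tag{3}$$
The rewards will be chosen so that
$$\delta_t=y^t(s_t)-\gamma y^t(s_{t+1})+\zeta_t.\tag{4}$$
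In a *quiet* MDP, $\zeta_t=0$. In a *noisy* MDP, $\zeta_t$ has a fixed bounded law with mean zero and positive variance. It is then independent of the history $\mathcal H_t$ generated by $s_0,a_0,\dots,s_t$.

### 3.2 A Three-State Example

Let $L\ge2$, and let the states be $\{0,+,-\}$. By Lemma C.2, there are equiangular unit vectors $x_0,x_+,x_-\in\mathbb R^3$ for which
$$K_l=\beta_lI+\alpha_l\mathbf 1\mathbf 1^\top,\qquad \alpha_l,\beta_l>0,\qquad\beta_1\ne\beta_2.$$
For constants $p\in(0,1/3]$ and $\tau\in(0,1]$, to be fixed in Appendix A, put
$$\mu=\big(p,\tfrac{1-p}2,\tfrac{1-p}2\big),\qquad d=\frac{e_+-e_-}{\sqrt2},\qquad v=d+\tau e_0-\psi(e_++e_-).$$
We choose $\psi\in[0,C\tau]$ so that $q^*(0)=0$. This is possible by continuity, since
$$q^*(0)=\sum_l\frac{\omega}{\|v\|_l}\big((\alpha_l+\beta_l)\tau-2\alpha_l\psi\big)$$
is positive at $\psi=0$ and nonpositive at $\psi=\tau\max_l\frac{\alpha_l+\beta_l}{2\alpha_l}$.

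Both MDPs have actions $\{0,+,-\}$ and policy $\pi(\cdot|s)=\mu$.

- In $\mathcal M_{\rm q}$ the next state equals the action, and $r(s,a)=q^*(s)-\gamma q^*(a)$.
- In $\mathcal M_{\rm n}$ the next state is drawn from $\mu$ independently of the action, and $r(s,a)=q^*(s)-\gamma\mu^\top q^*$.

In both, the states are i.i.d. and $Q^\pi(s,a)=q^*(s)$. Assumption 3.1 holds with $\lambda_0=p\beta_1/2$. The first MDP is quiet, and the second is noisy with $\zeta_t=\gamma(q^*(s_{t+1})-\mu^\top q^*)$.

The range of $\Sigma_\pi$ corresponds to the subspace $z_1=\dots=z_L$. Projection onto one ball rescales all layers equally, so it preserves this subspace. Layerwise projection does not. To follow the resulting kernel component, let $P$ be the Euclidean projector onto $v^\perp$ and define
$$k(z)=\big(P(z_l-z_1)\big)_{l\le L},\qquad D(z)=\|z-z^*\|,\qquad y(z)=q^*-Jz .$$

**Proposition 3.3.** With constants independent of $p$ and $\tau$, every feasible $z$ satisfies
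$$cD^2\le|y|\le CD,\qquad c|k|\le D\le C(|y|+|k|).\tag{5}$$
In $\mathcal M_{\rm q}$, whenever $\eta_t\le1$,
$$\|z^{t+1}-z^t\|\le C\eta_t|y^t|,\qquad |k^{t+1}-k^t|\le C\eta_t|y^t|D_t.\tag{6}$$

*Proof.* The maps $y$ and $k$ are affine and vanish at $z^*$, so $|y|,|k|\le CD$.

Let $\Delta_l=\langle v,z_l^*-z_l\rangle_l$. Since $\|z_l\|_l\le\omega=\|z_l^*\|_l$,
$$\Delta_l\ge\frac{\|v\|_l}{2\omega}\|z_l-z_l^*\|_l^2,\qquad \sum_l\Delta_l=v^\top y.$$
This gives $cD^2\le|y|$.

Next write $z_l-z_l^*=Pz_1+k_l+\chi_lv$, where $|Pz_1|,|\chi_l|\le CD$. Take the inner product with $z_l-z_l^*$ in block $l$ and sum over $l$:
$$D^2=-y^\top Pz_1+\sum_l\langle z_l-z_l^*,k_l\rangle_l-\sum_l\chi_l\Delta_l\le CD(|y|+|k|).$$
This proves (5).

The first part of (6) holds because projection is nonexpansive and $|\delta_t|\le2|y^t|$. For the second part, the increment $\eta_t\delta_te_{s_t}$ is common to all layers, so
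$$k_l^{t+1}-k_l^t=\ell_1^tPz_1^{t+1}-\ell_l^tPz_l^{t+1}.$$
Here $\ell_l^t\le C\eta_t|y^t|$. Since $Pz_l^*=0$, we also have $|Pz_l^{t+1}|\le CD_{t+1}\le CD_t$. ∎

The kernel component does not change the predictions, but it uses up radius. By (5) it forces $|y|\gtrsim|k|^2$. By (6) it is removed only at speed $|k|^3$ once $|y|\asymp|k|^2$.

### 3.3 The Exact Complexity

**Theorem 3.4.** Let Assumption 2.1 hold, and fix $L\ge2$, $\omega>0$ and $\gamma\in(0,1)$. There are $p,\tau,\bar\eta>0$ with the following property for $S=S^{\rm layer}$. For every $N$ and every $(N,\bar\eta)$-admissible schedule,
$$\mathcal E_t(\mathcal M_{\rm q})\ge\frac c{(1+H_t)^2}\quad(t\ge0),\qquad \overline{\mathcal E}_T(\mathcal M_{\rm n})\ge\frac{cH_T-C\log T}T\quad(T\ge2).\tag{7}$$
Consequently, for all $T\ge C$,
$$\max\big\{\overline{\mathcal E}_T(\mathcal M_{\rm q}),\overline{\mathcal E}_T(\mathcal M_{\rm n})\big\}\ge cT^{-2/3}.$$

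Ke et al. bound the last iterate of one fixed schedule. In that setting no admissibility condition is needed.

**Corollary 3.5.** For the same two MDPs:

1. If $\eta_t=\eta/(t+1)$ for some $\eta>0$, then $\mathcal E_T(\mathcal M_{\rm q})\ge c_\eta/\log^2T$ for all $T\ge2$. This includes the choice $\eta=1/(2(1-\gamma)\lambda_0)$ of Ke et al.
2. For every fixed nonnegative sequence $(\eta_t)$, one of the two MDPs has $\limsup_TT^{2/3}\mathcal E_T>0$.

For the upper bound, let $\lambda_1$ be a lower bound on the smallest eigenvalue of each layer's $\mu$-weighted Gram matrix on the distinct visited features. This is a layerwise form of Assumption 3.1. By Lemmas C.1 and C.2, a positive $\lambda_1$ independent of the width exists whenever distinct features are non-parallel. That is the sufficient condition which Ke et al. give for their own assumption, and our examples satisfy it.

Let $\varepsilon_m=\tilde O(m^{-1/2})$ be the linearization error of Lemma C.1.

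**Theorem 3.6.** Let Assumptions 2.1 and 3.2 hold, and fix $\eta>0$. With probability tending to one over $\theta^0$, the following hold for all $T$.

1. For each of the three sets, $\eta_t=\eta(t+1)^{-1/2}$ gives $\overline{\mathrm{err}}_T\le C(T^{-1/2}+\varepsilon_m)$.
2. For $S^{\rm layer}$ with $\lambda_1>0$, the choice $\eta_t=\eta(t+1)^{-2/3}$ gives $\overline{\mathrm{err}}_T\le C(T^{-2/3}+\varepsilon_m)$.

The constant depends on $\eta$. It depends on the MDP only through $\gamma,R_{\max},\kappa,\rho$ and, in part 2, $\lambda_1$.

Part 1 is the known rate, included for use in Section 4. Part 2 and Theorem 3.4 together give the complexity $\Theta(\epsilon^{-3/2})$. The proofs are in Appendix A.

**Remark 3.7.** Our features do not depend on the action. Neural Q-learning therefore has the same iterates as (1), and so does minimax Q-learning with a one-action opponent. The greedy feature covariance equals $\Sigma_\pi$, so Assumptions 4.1 and B.1 of Ke et al. hold with margin $1-\gamma$. The lower bounds thus apply to all three of their algorithms when the projection is changed.

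## 4. Convergence under Neuronwise Projection

Let $L=1$. Take one state and two equally likely actions $a=\pm1$ that share one feature. The blocks are now neurons, which we index by their initial preactivation. After rescaling by $m$, recursion (2) holds with $\nu=N(0,1)$ and $K_j=\sigma'(j)^2$. Blocks with $K_j=0$ are discarded.

With $v=1$, the target is $q^*=\omega\,\mathbb E|\sigma'(Z)|$. The quiet MDP $\mathcal M'_{\rm q}$ has reward $(1-\gamma)q^*$. The noisy MDP $\mathcal M'_{\rm n}$ has reward $(1-\gamma)q^*+a$, so that $\zeta_t=a_t$. The matrix $\Sigma_\pi$ has one nonzero eigenvalue, which tends to $\mathbb E\sigma'(Z)^2$.

By a *smoothed ReLU* we mean a convex $C^\infty$ function that vanishes on $(-\infty,0]$, with $\sigma'(\xi)=e^{-1/\xi}$ on $(0,\frac12]$ and $\sigma'=1$ on $[1,\infty)$. It satisfies Assumption 2.1.

**Theorem 4.1.** Fix $\omega>0$ and $\gamma\in(0,1)$, and let $S=S^{\rm neuron}$. There is $\bar\eta>0$ such that, for every $N$, every $(N,\bar\eta)$-admissible schedule and all $T\ge C$,
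$$\max\big\{\overline{\mathcal E}_T(\mathcal M'_{\rm q}),\overline{\mathcal E}_T(\mathcal M'_{\rm n})\big\}\ge\begin{cases}c\,T^{-4/7}&\text{for GeLU},\\ c\,T^{-1/2}/\log^2T&\text{for a smoothed ReLU}.\end{cases}$$
For a constant step $\eta\le\bar\eta$, the same bounds hold for the error of the averaged weights $\frac1T\sum_{t<T}\theta^t$.

The last sentence covers the output rule of Cayci et al. For the smoothed ReLU, the bound matches Theorem 3.6(1) up to logarithms, although that upper bound uses no eigenvalue assumption. The proof is in Appendix B.

## 5. Conclusion

With the nonzero eigenvalues bounded below, the sample complexity exponent of neural TD learning is $1$ for one ball and $3/2$ for one ball per layer. It can be $2$ for one ball per neuron. The kernel of $\Sigma_\pi$ cannot be ignored once the projection moves the iterates into it.

These are worst-case results: in our examples $\omega$ is exactly large enough to represent the target. They leave open whether data-dependent steps, or the last iterate of a schedule designed for a known horizon, can do better.

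## References

- Bhandari, J., Russo, D., Singal, R. A finite time analysis of temporal difference learning with linear function approximation. COLT, 2018.
- Cai, Q., Yang, Z., Lee, J. D., Wang, Z. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.
- Cayci, S., Satpathi, S., He, N., Srikant, R. Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. IEEE Trans. Automat. Control, 2023.
- Chizat, L., Oyallon, E., Bach, F. On lazy training in differentiable programming. NeurIPS, 2019.
- Drusvyatskiy, D., Li, G., Wolkowicz, H. A note on alternating projections for ill-posed semidefinite feasibility problems. Math. Program., 2017.
- Jacot, A., Gabriel, F., Hongler, C. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- Juditsky, A., Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
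- Ke, Z., Wen, Z., Zhang, J. An improved finite-time analysis of temporal difference learning with deep neural networks. ICML, 2024.
- Kobeissi, Z., Berthier, É. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.
- Lee, W.-C., Orabona, F. A single stepsize suffices for unprojected linear TD(0). arXiv:2606.24981, 2026.
- Liu, C., Zhu, L., Belkin, M. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.
- Luo, Z.-Q., Tseng, P. On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim., 1992.
- Ramdas, A., Singh, A. Optimal rates for stochastic convex optimization under Tsybakov noise condition. ICML, 2013.
- Singh, R., Borkar, V. S., Moulines, E. Finite-time concentration and convergence rates for projected two-time-scale stochastic approximation with Markov noise. arXiv:2609.34791, 2026.
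- Sutton, R. S. Learning to predict by the methods of temporal differences. Machine Learning, 1988.
- Wang, T., Pang, J.-S. Global error bounds for convex quadratic inequality systems. Optimization, 1994.
- Xu, P., Gu, Q. A finite-time analysis of Q-learning with neural network function approximation. ICML, 2020.
- Yang, G. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

## A. Details of Section 3

Put $V_t=\mathbb E|y^t|^2$. By Lemma C.3, $\mathcal E_t$ and $V_t$ agree up to constant factors.

### A.1 The Cost of Large Steps

**Lemma A.1.** In either noisy MDP there is $\bar\eta>0$ such that every $(N,\bar\eta)$-admissible schedule satisfies $\sum_{t<T}V_t\ge cH_T-C\log T$ for $T\ge2$.

*Proof.* Let
$$h_t=v^\top y^t=\int\big(\omega\|v\|_j-\langle v,z_j^t\rangle_j\big)\,d\nu .$$
The integrand is nonnegative, and it is at least $-\langle v,z_j^t\rangle_j$. Put $K=\int K_j\,d\nu$. Since $\ell_j^t\le C_0\eta_t$ for a constant $C_0$, recursion (2) gives
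$$h_{t+1}=h_t-\eta_t\delta_t(Kv)(s_t)+\int\ell_j^t\langle v,z_j^{t+1}\rangle_j\,d\nu\ \ge\ h_t-\eta_t\delta_t(Kv)(s_t)-C_0\eta_th_{t+1}.$$

Fix $N\le n<t$ with $H_t-H_n\le4$, and let $\Lambda^2=\sum_{i=n}^{t-1}\eta_i^2$. The weights $w_i=\prod_{n\le i'<i}(1+C_0\eta_{i'})$ lie in $[1,C]$. Telescoping, and using $h_n\ge0$ and (4), we get
$$w_th_t\ge-M-C\sum_{i=n}^{t-1}\eta_i|y^i|,\qquad M=\sum_{i=n}^{t-1}w_i\eta_i\zeta_i(Kv)(s_i).$$
The sum $M$ is a martingale with $\mathbb EM^2\ge c\Lambda^2$. Azuma's inequality gives $\mathbb EM^4\le C\Lambda^4$. By Hölder's inequality, $\mathbb E(-M)_+=\frac12\mathbb E|M|\ge c\Lambda$. Hence
$$\Lambda\le C\,\mathbb E|y^t|+C\sum_{i=n}^{t-1}\eta_i\mathbb E|y^i|.\tag{8}$$

Next let $X_i=(\mathbb E\|z^i-z^n\|^2)^{1/2}$. Projection is nonexpansive, and $\zeta_i$ is centered and independent of $\mathcal H_i$. Therefore
$$X_{i+1}\le(X_i^2+C\eta_i^2)^{1/2}+C\eta_i\sqrt{V_i}.$$
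By induction, $X_t\le C\Lambda+C\sum_{i=n}^{t-1}\eta_i\sqrt{V_i}$. Together with (8), this gives
$$\sqrt{V_n}\le\sqrt{V_t}+CX_t\le C\sqrt{V_t}+C\sum_{i=n}^{t-1}\eta_i\sqrt{V_i}.$$
For small $\bar\eta$, the term $i=n$ can be absorbed on the left. Grönwall's inequality, run backwards in $n$ with $t$ fixed, gives $V_n\le CV_t$. Substituting this into (8),
$$V_t\ge c\sum_{i=n}^{t-1}\eta_i^2\qquad\text{whenever }n\ge N\text{ and }H_t-H_n\le4.$$

Cut $[N,T)$ into consecutive intervals $I_1,\dots,I_{n_0}$, each with step sum in $[1,2]$, and a remainder with step sum below $1$. Then $n_0\ge H_T/2-C$. For $t\in I_{i+1}$, Cauchy–Schwarz gives $V_t\ge c/|I_i|$. Using $x\ge1+\log x$,
$$\sum_{t<T}V_t\ge c\sum_{i<n_0}\frac{|I_{i+1}|}{|I_i|}\ge c\,(n_0-1-\log T).\qquad∎$$

### A.2 The Slow Region

This subsection and the next concern $\mathcal M_{\rm q}$, with all steps at most $\bar\eta$. Here $z^t$ is $\mathcal H_t$-measurable, and $(s_t,s_{t+1})$ is independent of $\mathcal H_{t-1}$. Define
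$$U=D^2/|k|,\qquad \Psi=D^2/|k|^4,$$
with value $\infty$ when $k=0$. By (5),
$$D\le CU,\qquad \Psi\ge c/D^2\ge c/|y|.$$

**Lemma A.2.** There are $\epsilon_1,\bar\eta,c>0$, depending on $p$ but not on $\tau$, such that for all $t_1\le T$,
$$\mathbb P\Big(|y^T|\ge\frac c{1+\Psi_{t_1}+H_T}\ \Big|\ \mathcal H_{t_1}\Big)\ge\frac12\qquad\text{on the event }\{U_{t_1}\le\epsilon_1\}.$$

*Proof.* **Step 1: a drift inequality.** Suppose $U_{t-1}\le\epsilon_0$, where $\epsilon_0\le1$ is chosen below. By (5) and (6), each of the next two updates changes $y$, $D$ and $k$ by a relative amount $O(\bar\eta)$. Nonexpansiveness gives
$$D_{t+1}^2\le D_t^2-2\eta_t\big(y^t(s_t)-\gamma y^t(s_{t+1})\big)y^t(s_t)+C\eta_t^2|y^t|^2.\tag{9}$$
For a fixed vector $y$,
$$\mathbb E\big[(y(s_t)-\gamma y(s_{t+1}))\,y(s_t)\big]\ge(1-\gamma)p|y|^2 .$$

Let $F$ be one of $D,U,\Psi$. We bound the change of its numerator by (9), using $\sqrt{1+x}\le1+x/2$ when $F=D$. We bound the change of its denominator by (6). In the resulting bound we replace $y^t,D_t,k^t$ by their values at time $t-1$. In the term coming from (9), this costs $O(\bar\eta)\,\eta_tF|y|^2/D^2$. In the term coming from (6), it costs a constant factor.

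For small $\bar\eta$ we obtain, with right-hand sides evaluated at time $t-1$,
$$\mathbb E[D_{t+1}-D_t\mid\mathcal H_{t-1}]\le-c\eta_t|y|^2/D\le-c\eta_tD^3,$$
$$\mathbb E[F_{t+1}-F_t\mid\mathcal H_{t-1}]\le\eta_tF\cdot\Big(-c\frac{|y|^2}{D^2}+C\frac{|y|D}{|k|}\Big),\qquad F\in\{U,\Psi\}.$$

**Step 2: the bracket.** If $|y|\ge|k|$, then $|y|\ge cD$ by (5). Hence $|y|D/|k|=U|y|/D\le C\epsilon_0|y|^2/D^2$. We fix $\epsilon_0$ so that the bracket is nonpositive in this case.

If $|y|<|k|$, then $D\le C|k|$. The bracket is then at most $-c|y|^2/D^2+C|y|\le CD^2$.

In both cases the drift of $\Psi$ is at most $C\eta_t$, and the drift of $U$ is at most $C\eta_tD^3$. Thus $U+C_1D$ has nonpositive drift for a large constant $C_1$.

**Step 3: stopping.** Take $\epsilon_1\le\epsilon_0$, and let $t_2$ be the first time after $t_1$ with $U>\epsilon_0$. For $t>t_1$, the event $\{t\le t_2\}$ belongs to $\mathcal H_{t-1}$ and implies $U_{t-1}\le\epsilon_0$.

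Sum the drift bounds over $t_1<t\le t_2\wedge T$. Shifting each endpoint back by one step costs only a constant factor, so
$$\mathbb E[U_{t_2\wedge T}\mid\mathcal H_{t_1}]\le CU_{t_1},\qquad \mathbb E[\Psi_{t_2\wedge T}\mid\mathcal H_{t_1}]\le C(1+\Psi_{t_1}+H_T).$$
For small $\epsilon_1$, Markov's inequality gives $\mathbb P(t_2\le T\mid\mathcal H_{t_1})\le\frac14$. A second application gives $\Psi_T\le4C(1+\Psi_{t_1}+H_T)$ with conditional probability at least $\frac12$. The claim follows from $|y^T|\ge c/\Psi_T$. ∎

### A.3 Reaching the Slow Region

At the solution, the coefficients of state $0$ in layers 1 and 2 differ by an amount of order $\tau$. Only projections can create such a difference. When state $0$ is rare, the projections have nearly stopped before its coefficients have grown. The next lemma makes this precise.

**Lemma A.3.** There is $p\in(0,1/3]$ such that, for every sufficiently small $\tau$, the following holds once $\bar\eta$ is small enough. If $\sum_t\eta_t=\infty$, there is a deterministic $t_1$ with $H_{t_1}\le C\log(1/\tau)$ and
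$$\mathbb P\big(D_{t_1}\le C\tau\log(1/\tau),\ |k^{t_1}|\ge c\tau\ \big|\ s_0=0\big)\ge\tfrac12 .$$
The constants $c,C$ do not depend on $\tau$.

*Proof.* In this proof, constants depend on neither $p$ nor $\tau$. Let $B=\mathrm{diag}(\mu)-\gamma\mu\mu^\top$, so that $0\preceq B\preceq I$. Let $\bar z^t$ be the mean path, defined by (2) with $\delta_te_{s_t}$ replaced by $B\bar y^t$, where $\bar y^t=q^*-J\bar z^t$. Let $\tilde z^t$ be the mean path for $\tau=0$, that is, for $v=d$.

**Step 1: the path for $\tau=0$.** Put $\varrho_l=\omega/\sqrt{\beta_l}$. Since $K_ld=\beta_ld$ and $Bd=\frac{1-p}2d$, induction gives
$$\tilde z_l^t=\min(A_t,\varrho_l)\,d,\qquad A_0=0,\qquad A_{t+1}=A_t+\eta_t\tfrac{1-p}2\sum_l\beta_l(\varrho_l-A_t)_+ .$$
The quantity $(\max_l\varrho_l-A_t)_+$ contracts by a factor $1-c\eta_t$ at each step. Hence $|\tilde z_l^t-\varrho_ld|\le Ce^{-cH_t}$.

**Step 2: the path for small $\tau$.** The two targets differ by $O(\tau)$, and $I-\eta_tJ^*BJ$ is nonexpansive for small steps. Therefore $\|\bar z^t-\tilde z^t\|\le C\tau H_t$. It follows that $\bar y^t$ is the sum of a multiple of $d$ of size $O(e^{-cH_t})$ and a vector of size $O(\tau(1+H_t))$.

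The linear form $(By)(0)=p\,(y(0)-\gamma\mu^\top y)$ vanishes at $d$. Thus $|(B\bar y^t)(0)|\le Cp\tau(1+H_t)$. Projection only shrinks coordinates, so
$$|\bar z_l^t(0)|\le Cp\tau(1+H_t)^2 .$$

Let $t_1$ be the first time with $e^{-cH_t}\le\tau$. The difference $\bar z_1(0)-\bar z_2(0)$ changes only through projections, and their multipliers $\bar\ell_l^t$ are at most $C\eta_t|\bar y^t|$. Hence
$$|\bar z_1^{t_1}(0)-\bar z_2^{t_1}(0)|\le Cp\tau\sum_{t<t_1}\eta_t\big(e^{-cH_t}+\tau(1+H_t)\big)(1+H_{t+1})^2\le C_2\,p\tau .$$
Also $|\bar z_l^{t_1}-\varrho_ld|\le C\tau\log(1/\tau)$, which gives $D(\bar z^{t_1})\le C\tau\log(1/\tau)$.

The vector $w=e_0-\tau d$ is orthogonal to $v$, and
$$|w^\top(\bar z_1^{t_1}-\bar z_2^{t_1})|\ge\tau\big(|\varrho_1-\varrho_2|-C\tau\log(1/\tau)-C_2p\big).$$
Since $\varrho_1\ne\varrho_2$, we can fix $p$ with $C_2p\le|\varrho_1-\varrho_2|/4$. Then $|k(\bar z^{t_1})|\ge c\tau$ for all small $\tau$.

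**Step 3: the random path.** By nonexpansiveness,
$$\|z^{t+1}-\bar z^{t+1}\|^2\le\|z^t-\bar z^t\|^2+2\eta_t(\bar y^t-y^t)^\top(\delta_te_{s_t}-B\bar y^t)+C\eta_t^2 .$$
The middle term vanishes at $t=0$. For $t\ge1$, replacing $y^t$ by $y^{t-1}$, also inside $\delta_t$, changes it by $O(\eta_t\bar\eta)$. Its conditional mean given $\mathcal H_{t-1}$ is then
$$-2\eta_t(\bar y^t-y^{t-1})^\top B(\bar y^t-y^{t-1})\le0 .$$
Thus $\mathbb E[\|z^{t_1}-\bar z^{t_1}\|^2\mid s_0=0]\le C\bar\eta H_{t_1}$. For small $\bar\eta$, we have $\|z^{t_1}-\bar z^{t_1}\|\le\tau^2$ with probability at least $\frac12$. The lemma follows. ∎

### A.4 Proof of Theorem 3.4

We fix the constants in this order:

1. Take $p$ from Lemma A.3.
2. Take $\epsilon_1$ from Lemma A.2.
3. Take $\tau$ so small that $v(+),v(-)\neq0$ and that the event of Lemma A.3 implies $U_{t_1}\le C\tau\log^2(1/\tau)\le\epsilon_1$.
4. Take $\bar\eta$ small enough for Lemmas A.1–A.3.

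Constants may now depend on these choices. The second bound in (7) is Lemma A.1.

For the first bound, condition on $s_0=\dots=s_N=0$, which has probability $p^{N+1}$. Since $q^*(0)=0$, the first $N$ TD errors vanish. Hence $z^t=0$ and $y^t=q^*\ne0$ for $t\le N$. We restart time at $N$, after which all steps are at most $\bar\eta$.

Fix $t$. Later steps do not affect $y^t$, so we may assume that the steps have infinite sum. On the event of Lemma A.3 we have $\Psi_{t_1}\le C$ and $D_{t_1}\ge c$.

If $t\ge t_1$, Lemma A.2 gives $|y^t|\ge c/(1+H_t)$ with conditional probability at least $\frac12$. If $t<t_1$, then (5) and (6) give $D_{t_1}\le e^{CH_{t_1}}D_t$, and so $|y^t|\ge cD_t^2\ge c$. In both cases
$$V_t\ge c\,p^{N+1}(1+H_t)^{-2}.$$

For the final claim, use $\mathcal M_{\rm q}$ if $H_T\le T^{1/3}$, and $\mathcal M_{\rm n}$ otherwise. ∎

### A.5 Proof of Corollary 3.5

Part 1 follows from (7), because $H_T\le\eta(1+\log T)$.

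For part 2, suppose that $\mathcal E_T=o(T^{-2/3})$ on both MDPs. In $\mathcal M_{\rm n}$, inequality (5) then gives $z_1^t\to z_1^*$ in probability. Consider the identity
$$(1+\ell_1^t)z_1^{t+1}=z_1^t+\eta_t\delta_te_{s_t}.$$
At least one of the coordinates $+,-$ differs from $s_t$, and $z_1^*$ is nonzero in both. Reading the identity in that coordinate shows that $\ell_1^t\to0$ in probability. Hence $\eta_t\delta_t\to0$ in probability.

Now $\delta_t-\zeta_t\to0$ in probability, and $\zeta_t$ has a fixed nondegenerate law. Therefore $\eta_t\to0$, and the schedule is admissible. But $\overline{\mathcal E}_T=o(T^{-2/3})$ on both MDPs, which contradicts Theorem 3.4. ∎

**Remark A.4.** Centering is not the cause of Corollary 3.5(1). Without it, $y^t=q^*-f^0-Jz^t$, where the vector $f^0$ of initial outputs converges in law to a nondegenerate Gaussian. By nonexpansiveness, this changes $y^T$ by at most $Ce^{CH_T}|f^0|\le T^C|f^0|$. The fixed point changes by $O(|f^0|)$.

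The bound $c/\log^2T$ therefore survives on a set of initializations with limiting probability at least $T^{-C'}$. This excludes any guarantee of the form $\mathrm{polylog}(T/\delta)/T+o_m(1)$ with probability $1-\delta$.

### A.6 Proof of Theorem 3.6

Write $u=\theta-\theta^0$ and $\widehat Q_u=\langle\nabla Q(\cdot;\theta^0),u\rangle$. Let $\Xi$ be the closed convex set of feasible $u$ with $\widehat Q_u=\widehat Q^*$. The map $\Gamma(u)=u-\Pi_\Xi u$ is 1-Lipschitz. We work on the event that the initial gradients are bounded by a constant and $\varepsilon_m\le1$.

**Step 1: an error bound for $S^{\rm layer}$.** We claim that every feasible $u$ satisfies
$$\|\Gamma(u)\|^2\le4L\omega\lambda_1^{-1/2}\,\|\widehat Q_u-\widehat Q^*\|_\mu.\tag{10}$$
Let $u^*=\Pi_\Xi u$, and suppose that $D=\|u-u^*\|>0$. Some layer $l$ has $\|u_l-u_l^*\|^2\ge D^2/L$. By the parallelogram law, the midpoint $u'=(u+u^*)/2$ satisfies
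$$\|u_l'\|\le\omega-D^2/(8L\omega).$$

The error of $u'$ is $(\widehat Q_u-\widehat Q^*)/2$. It can be cancelled by changing layer $l$ alone, by a vector of norm at most $\|\widehat Q_u-\widehat Q^*\|_\mu/(2\sqrt{\lambda_1})$.

If (10) failed, this norm would be below $D^2/(8L\omega)$, which is at most $D/4$ because $D\le2\omega\sqrt L$. The corrected point would then lie in $\Xi$, within $3D/4$ of $u$. This is a contradiction.

**Step 2: one iteration.** Let $O_t$ be the $t$-th transition. Let $g(u,O_t)$ be the update direction of the linearized network, and $\bar g(u)$ its stationary mean. The direction in (1) differs from $g(u^t,O_t)$ by $O(\varepsilon_m)$, so
$$\|\Gamma(u^{t+1})\|^2\le\|u^{t+1}-\Pi_\Xi u^t\|^2\le\|\Gamma(u^t)\|^2+2\eta_t\langle\Gamma(u^t),g(u^t,O_t)\rangle+C\eta_t(\eta_t+\varepsilon_m).$$
The fixed point property gives $\langle u-u^*,\bar g(u^*)\rangle\le0$. Since $\mathcal T^\pi$ is a $\gamma$-contraction,
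$$\langle\Gamma(u),\bar g(u)\rangle\le-(1-\gamma)\|\widehat Q_u-\widehat Q^*\|_\mu^2 .$$

The function $\chi(u,O)=\langle\Gamma(u),g(u,O)-\bar g(u)\rangle$ is Lipschitz in $u$ and has stationary mean zero. Write
$$\chi(u^t,O_t)=\chi(0,O_t)+\sum_{i=1}^t\big(\chi(u^i,O_t)-\chi(u^{i-1},O_t)\big).$$
The first term has mean zero. Condition the $i$-th summand on the trajectory up to $(s_i,a_i)$. Assumption 3.2 then bounds its mean by $C\rho^{t-i}\eta_{i-1}$ in absolute value. For polynomial step sizes these bounds sum to at most $C\eta_t$.

Put $G_t=\mathbb E\|\Gamma(u^t)\|^2$ and $\widehat V_t=\mathbb E\|\widehat Q_{u^t}-\widehat Q^*\|_\mu^2$. We have shown that
$$2(1-\gamma)\widehat V_t\le(G_t-G_{t+1})/\eta_t+C\eta_t+C\varepsilon_m .$$

**Step 3: summation.** For $\eta_t=\eta(t+1)^{-\alpha}$, summation by parts gives
$$2(1-\gamma)\sum_{t<T}\widehat V_t\le C\sum_{t<T}(t+1)^{\alpha-1}G_t+CT^{1-\alpha}+CT\varepsilon_m .$$
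For $\alpha=\frac12$, we use $G_t\le C$. For $\alpha=\frac23$, inequality (10) gives $G_t\le C\widehat V_t^{1/2}$, and hence
$$C(t+1)^{-1/3}G_t\le(1-\gamma)\widehat V_t+C'(t+1)^{-2/3}.$$
In both cases $\sum_{t<T}\widehat V_t\le C(T^{1-\alpha}+T\varepsilon_m)$. Finally, $\mathrm{err}_t\le2\widehat V_t+C\varepsilon_m^2$. ∎

## B. Details of Section 4

*Proof of Theorem 4.1.* Put $g=|\sigma'(Z)|$. In $\mathcal M'_{\rm q}$, every TD error $(1-\gamma)y^t$ is nonnegative. Recursion (2) therefore gives $z_j^t=\min(A_t,\omega/|\sigma'(j)|)$ and $y^t=G(A_t)$, where
$$A_0=0,\qquad A_{t+1}=A_t+(1-\gamma)\eta_tG(A_t),\qquad G(A)=\mathbb E\big[g(\omega-gA)_+\big].$$
The function $G$ is nonincreasing, and
$$\frac{\omega^2}{8A}\,\mathbb P\Big(\frac\omega{4A}\le g\le\frac\omega{2A}\Big)\le G(A)\le\frac{\omega^2}{4A}\,\mathbb P\Big(g<\frac\omega A\Big).\tag{11}$$

**GeLU.** Let $\Phi$ be the Gaussian distribution function. Then $\sigma'(\xi)=\Phi(\xi)+\xi\Phi'(\xi)$ and $\sigma''(\xi)=(2-\xi^2)\Phi'(\xi)$. So $\sigma'$ has exactly one zero, which is simple, and $\sigma'\ge1$ on $[\sqrt2,\infty)$.

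For $\xi\le-\sqrt2$, the inequality $\Phi(\xi)\le\Phi'(\xi)/|\xi|$ gives $|\sigma'(\xi)|\ge\Phi(\xi)$. This tail therefore contributes at most $\epsilon$ to $\mathbb P(g<\epsilon)$. Both probabilities in (11) are thus of order $1/A$ for large $A$, and $G(A)\asymp(1+A)^{-2}$.

Since the steps are bounded, $(1+A_{t+1})^3-(1+A_t)^3\le C\eta_t$. Hence
$$(y^t)^2\ge c(1+H_t)^{-4/3}.$$
We use this bound if $H_T\le T^{3/7}$, and Lemma A.1 otherwise.

**Smoothed ReLU.** For large $A$, the first event in (11) is
$$1/\log(4A/\omega)\le Z\le1/\log(2A/\omega).$$
Its probability is at least $c/\log^2A$. Thus
$$\frac c{(1+A)\log^2(2+A)}\le G(A)\le\frac C{1+A}.$$
As above, $(1+A_t)^2\le C(1+H_t)$, and so
$$(y^t)^2\ge\frac c{(1+H_t)\log^4(2+H_t)}.$$
We use this bound if $H_T\le\sqrt T/\log^2T$, and Lemma A.1 otherwise.

**Averaged weights.** Their limiting error is $\mathbb E(\frac1T\sum_{t<T}y^t)^2$. In $\mathcal M'_{\rm q}$ the sequence $y^t$ is nonincreasing, so the bounds above still apply.

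In $\mathcal M'_{\rm n}$ we have $y^t=h_t\ge0$. This MDP is used only when $H_T=\eta T\ge4$. Apply (8) with $t-n=\lceil1/\eta\rceil$, and sum over $t$. This gives $\frac1T\sum_{t<T}\mathbb Ey^t\ge c\sqrt\eta$. By Jensen's inequality the error is at least $c\eta=cH_T/T$, which replaces Lemma A.1. ∎

## C. Supporting Lemmas for Wide Networks

Put $\Sigma^{(0)}(\xi)=\xi$. For $l\ge1$, let $(X,X')$ be centered Gaussian with variances $\Sigma^{(l-1)}(1)$ and covariance $\Sigma^{(l-1)}(\xi)$. Define
$$\Sigma^{(l)}(\xi)=\mathbb E\,\sigma(X)\sigma(X'),\qquad \dot\Sigma^{(l)}(\xi)=\mathbb E\,\sigma'(X)\sigma'(X'),\qquad \Theta_l=\Sigma^{(l-1)}\prod_{i=l}^L\dot\Sigma^{(i)}.$$

**Lemma C.1 (known).** Fix finitely many unit inputs, and let $m\to\infty$.

1. With probability tending to one,
$$\varepsilon_m:=\max_x\sup_{\|u\|\le\omega\sqrt L}\|\nabla Q(x;\theta^0+u)-\nabla Q(x;\theta^0)\|=\tilde O(m^{-1/2}).$$
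2. For each layer, $\langle\nabla_{W_l}Q(x;\theta^0),\nabla_{W_l}Q(x';\theta^0)\rangle\to\Theta_l(x^\top x')$ in probability.

Part 1 follows from the Hessian bound of Liu et al. (2020, Theorem 3.2), which is Lemma D.4 of Ke et al. Part 2 is the layerwise tangent kernel limit (Jacot et al., 2018; Yang, 2020).

Part 2 is usually stated for Gaussian $b$. Given the weights, the inner product equals $m^{-1}b^\top Mb$, where $\|M\|=O(1)$ with high probability. It therefore concentrates at $m^{-1}\mathrm{tr}\,M$ for Gaussian entries and for random signs alike.

**Lemma C.2.** Under Assumption 2.1, each $\Theta_l$ is positive and strictly increasing on $(0,1]$. Its Gram matrix on pairwise non-parallel unit vectors is positive definite. If $L\ge2$, there is $\xi\in(0,1)$ with
$$\Theta_1(1)-\Theta_1(\xi)\ne\Theta_2(1)-\Theta_2(\xi).$$

*Proof.* Since $\sigma$ is Lipschitz and not affine, neither $\sigma$ nor $\sigma'$ is a polynomial. By the Hermite expansion, $\Sigma^{(l)}$ and $\dot\Sigma^{(l)}$ are power series in $\Sigma^{(l-1)}$ with nonnegative coefficients, infinitely many of them positive. The same then holds for $\Theta_l$ as a series in $\xi$.

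This gives positivity and monotonicity. It also gives definiteness, because entrywise powers of the input Gram matrix are positive semidefinite and tend to $I$.

For the last claim, it suffices to show that $\Theta_2-\Theta_1$ is not constant on $[0,1]$. Write $\Sigma^{(1)}(\xi)=\sum_ia_i^2\xi^i$, where $a_1=\mathbb E\sigma'(Z)\ne0$. The function $\dot\Sigma^{(1)}$ is the derivative of this series, so
$$\Theta_2-\Theta_1=\Big(a_0^2-\sum_{i\ge2}(i-1)a_i^2\xi^i\Big)R(\xi),\qquad R=\prod_{i=2}^L\dot\Sigma^{(i)}.$$
If $a_0=0$, this function vanishes at $0$ and is negative at $1$.

If $a_0\ne0$, its derivative at $0$ is $a_0^2R'(0)$. Now $R$ is a nonconstant power series in $\Sigma^{(1)}$ with nonnegative coefficients, and $\Sigma^{(1)}$ has positive value and positive slope at $0$. Hence $R'(0)>0$. ∎

Section 3.2 uses three unit vectors with pairwise inner product $\xi$. Then $\alpha_l=\Theta_l(\xi)$ and $\beta_l=\Theta_l(1)-\Theta_l(\xi)$.

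**Lemma C.3.** In each of our four MDPs, for a fixed schedule and fixed $t$, $\mathrm{err}_t\to\mathbb E\|y^t\|_\mu^2$ in probability as $m\to\infty$.

*Proof.* There are finitely many trajectories of length $t$, so we fix one. Projection is nonexpansive and the linearized update is Lipschitz. Hence (1) stays within $O_t(\varepsilon_m)$ of the same algorithm run on the linearized network. The latter is exactly (2), with the empirical Gram matrices for layers, or with the empirical law of the preactivations for neurons.

For layers, its predictions converge to $q^t$ by Lemma C.1 and continuity in the matrices $K_l$. For neurons, they converge by induction on $t$, using the law of large numbers and the fact that clipping is 1-Lipschitz.

Finally, $\Pi_{\mathcal F}\mathcal T^\pi q^*=\Pi_{\mathcal F}q^*$ in all four MDPs. The contraction property gives
$$\|\widehat Q^*-q^*\|_\mu\le(1-\gamma)^{-1}\mathrm{dist}_\mu(q^*,\mathcal F).$$
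The right side tends to zero, because (3) with empirical kernels defines an element of $\mathcal F$ that converges to $q^*$. ∎
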